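\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}

\title{Ambient Diffusion Omni Without a Grid: \\ Bounding the Estimation Error by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the kernel density estimation theorem behind Ambient Diffusion Omni (Daras et al., 2025). The original argument controls the error on a grid and interpolates between grid points. Other available arguments rest on McDiarmid's inequality or on the Dvoretzky--Kiefer--Wolfowitz inequality. Ours needs none of these. We divide the error at each point by the variation of the Gaussian kernel there. Total variation then becomes an average of scalar sample means, and one application of Jensen's inequality finishes the proof. The resulting bound, $\sqrt{\log(\sqrt2/\delta)/(2\pi\sigma^2n)}$, is stronger than the original and holds for every distribution on $[0,1]$. We also prove the companion contraction theorem and recover the full bias--variance bound.
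\end{abstract}

\section{Introduction}

Low-quality data gives a diffusion model more samples to learn from, at the price of a bias. Daras et al.~\cite{omni} quantify this trade-off by viewing the optimally trained model as a Gaussian kernel density estimate. Their main estimate \cite[Theorem 4.1]{omni} concerns $n$ independent samples from a $\lambda$-Lipschitz density $p$ on $[0,1]$. Write $p_\sigma$ and $\hat p_\sigma$ for the true and empirical distributions after adding $\mathcal N(0,\sigma^2)$ noise. The theorem asserts that, with probability at least $1-\delta$ and up to an absolute constant,
\begin{equation}\label{eq:original}
\dtv(p_\sigma,\hat p_\sigma)\lesssim \frac1n+\frac1{\sigma^2n}+\sqrt{\frac{\log n+\log(1\vee\lambda)+\log(2/\delta)}{\sigma^2n}}.
\end{equation}
Both of their error bounds come from this estimate, and later work uses it in the same form~\cite{dataloops}.

At a single point $x$, the error $\hat p_\sigma(x)-p_\sigma(x)$ is a centered sample mean and is easy to control. The work lies in combining infinitely many dependent errors while keeping both the decay in $\sigma$ and the logarithmic dependence on $\delta$.

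Our first observation is that total variation is an integral, so the pointwise errors never have to be small simultaneously. An exponential moment bound passes to any average by convexity, whatever the dependence between the terms. Our second observation supplies the weights of the average. The variation of the kernel at $x$, as the sample moves across $[0,1]$, bounds the range of each summand at $x$. Its integral over the line is exactly $2/(\sigma\sqrt{2\pi})$, which gives the decay in $\sigma$.

Together these prove \eqref{eq:original} without its first two terms, without $\log n$, and without any smoothness assumption. The proof is one paragraph (Appendix~\ref{app:kernel}) plus a scalar lemma proved in four lines (Appendix~\ref{app:aux}). We also prove the other theorem of~\cite{omni}, on contraction under noise, so that both of their error bounds are derived here from first principles.

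\section{Background and Related Work}

\paragraph{Discretization.} The proof in~\cite{omni} cuts $[0,1]$ into $L$ cells and splits the error in each cell into three parts. Two parts are handled by Lipschitz lemmas, and the third by Hoeffding's inequality~\cite{hoeffding} with a union bound. Finally $L$ is tuned. That proof integrates $|p_\sigma-\hat p_\sigma|$ over $[0,1]$ only, although both densities live on all of $\R$ and, for large $\sigma$, have most of their mass outside $[0,1]$. Its pointwise bound is constant in $x$, so it cannot simply be integrated over the rest. Our proof covers the whole line.

\paragraph{Mean and bounded differences.} The standard approach to the $L^1$ error of a kernel estimate bounds its mean and then applies McDiarmid's inequality~\cite{mcdiarmid,devroye}. For Gaussian smoothing, see Goldfeld et al.~\cite[Proposition 2]{ggnp} and Goldfeld and Kato~\cite[Theorem 1 and Corollary 1]{gk}. The deviation term in~\cite{gk} does not decay with $\sigma$. To reach \eqref{eq:original}, one must extract a factor $1/\sigma$ twice, from the mean and from the effect of changing one sample. Hore and Barber~\cite{hb} give related confidence bounds that adapt to the bandwidth.

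\paragraph{Reduction to the Wasserstein distance.} Polyanskiy and Wu~\cite[Proposition 7]{pw} use a coupling to obtain $\dtv(p_\sigma,\hat p_\sigma)\le \mathcal W_1(p,\hat p)/(\sigma\sqrt{2\pi})$. On the line, $\mathcal W_1$ is the $L^1$ distance between distribution functions, which the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality controls~\cite{dkw,massart}. This is the shortest derivation of \eqref{eq:original} that we can assemble from published results. It already gives our rate, with a better constant for small $\delta$. However, it leaves all the probabilistic work to DKW, a uniform deviation theorem that is harder to prove than the statement at hand. Our contribution is the proof, and we do not claim the rate as new.

\paragraph{Averaging exponential moments.} Applying Jensen's and then Markov's inequality to an exponential moment is a device we borrow from PAC-Bayesian analysis~\cite{mcallester,maurer}. It can also be read as the triangle inequality for the sub-Gaussian norm. Our scalar lemma is classical: it combines Hoeffding's lemma with Gaussian linearization of a square, as in~\cite[equation (7)]{gk}. What we add is the choice of weights that lets this device prove \eqref{eq:original} directly.

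\paragraph{Contraction under noise.} The contraction theorem of~\cite{omni} is proved there with two maximal couplings and Pinsker's inequality. It also follows from Dobrushin's theory~\cite{dobrushin}, and the exact Gaussian coefficient appears in~\cite[Section 1.2]{pw}. We use the test-function form of Dobrushin's argument, with a gradient bound familiar from randomized smoothing~\cite{salman}. This is shorter than the proof in~\cite{omni}, but we claim no novelty for it.

\section{Method}

\paragraph{Problem Setting.} Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$, and denote its peak by
\[
a:=\phi_\sigma(0)=\frac{1}{\sigma\sqrt{2\pi}}.
\]
For a distribution $P$ we write $P_\sigma:=P\circledast\mathcal N(0,\sigma^2\mathrm I)$, and we identify $P_\sigma$ with its density. Total variation is $\dtv(P,Q)=\sup_A|P(A)-Q(A)|$, which for densities is half the $L^1$ distance over the whole space. Throughout, $\sigma>0$ and $\delta\in(0,1)$.

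The samples $W_1,\dots,W_n$ are independent and take values in $[0,1]$.\footnote{The support condition is not repeated in the statement of \cite[Theorem 4.1]{omni}, but it is imposed in that section and in the proof. Appendix~\ref{app:support} shows that \eqref{eq:original} is false without it.} Let $\hat p$ be their empirical distribution, and let $p$ be the average of their laws. For i.i.d.\ samples, $p$ is the common law. Thus
\[
\hat p_\sigma(x)=\frac1n\sum_{i=1}^n\phi_\sigma(x-W_i),\qquad p_\sigma(x)=\E\,\hat p_\sigma(x).
\]

\paragraph{Weighting by the variation of the kernel.} The proof uses one auxiliary function,
\begin{equation}\label{eq:omega}
\omega(x):=\int_0^1|\phi_\sigma'(x-s)|\dd s>0.
\end{equation}
Dividing by $\omega(x)$ confines each summand of $\hat p_\sigma(x)$ to an interval of length one, so the same scalar estimate applies at every $x$. Moreover $\omega/(2a)$ is a probability density, so Jensen's inequality carries that estimate over to total variation. Table~\ref{tab:routes} compares this with the other arguments.

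\begin{table}[ht]
\centering
\caption{Ingredients of the proofs of \eqref{eq:original}, beyond estimates for a single scalar sample mean.}
\label{tab:routes}
\smallskip
\small
\begin{tabular}{lll}
\toprule
\textbf{Argument} & \textbf{Preparation} & \textbf{From one point to all points}\\
\midrule
Discretization & two Lipschitz lemmas & grid, union bound, choice of mesh\\
Bounded differences & mean bound, sensitivity bound & McDiarmid (a martingale argument)\\
Wasserstein & coupling bound, formula for $\mathcal W_1$ & DKW (a uniform deviation theorem)\\
This paper & the integral of $\omega$ & Jensen\\
\bottomrule
\end{tabular}
\end{table}

\section{Theory}

We recall the two procedures analyzed in~\cite{omni}. The target $p_0$ and the biased source $q_0$ may now be arbitrary distributions on $[0,1]$.

\medskip\noindent\textbf{Algorithm 1.} Use $n_1$ independent samples from $p_0$.

\medskip\noindent\textbf{Algorithm 2.} Use $n_1+n_2$ independent samples from $\tilde p_0=(n_1p_0+n_2q_0)/(n_1+n_2)$.

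\medskip\noindent
At diffusion time $t$, Algorithm $j$ outputs its empirical distribution convolved with $\mathcal N(0,\sigma_t^2)$. We call this output $\hat p_t^{(j)}$. Its target is $p_t:=p_0\circledast\mathcal N(0,\sigma_t^2)$. The two theorems below carry the same numbers as their counterparts in~\cite{omni}, and both are proved in Appendix~\ref{app:theory}.

\paragraph{The sampling error.} Our main result is the following form of \eqref{eq:original}.

\begin{theorem}[Error of the Gaussian kernel estimate]\label{thm:kde}
Let $W_1,\dots,W_n$ be independent random variables in $[0,1]$, with average law $p$ and empirical distribution $\hat p$. Then
\begin{equation}\label{eq:moment}
\E\exp\big(2\pi\sigma^2n\,\dtv(p_\sigma,\hat p_\sigma)^2\big)\le\sqrt2.
\end{equation}
In particular, with probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
\dtv(p_\sigma,\hat p_\sigma)\le\sqrt{\frac{\log(\sqrt2/\delta)}{2\pi\sigma^2n}}.
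\end{equation}
\end{theorem}

The right side of \eqref{eq:tail} is smaller than the last term of \eqref{eq:original} for all $n$, $\sigma$, $\lambda$ and $\delta$. Hence \eqref{eq:original} holds with implied constant $1$.

\paragraph{The bias.} Algorithm 2 samples from the wrong distribution, and noise reduces the cost of doing so.

\begin{theorem}[Contraction of total variation]\label{thm:contraction}
If $P$ and $Q$ are distributions supported on a set $K\subset\R^d$ of diameter $D$, then
\[
\dtv(P_\sigma,Q_\sigma)\le\frac{D}{\sigma\sqrt{2\pi}}\,\dtv(P,Q).
\]
\end{theorem}

Since $\sqrt{2\pi}>2$, this implies the factor $D/(2\sigma)$ stated in~\cite{omni}.

\paragraph{Error bounds for the two algorithms.} Theorem~\ref{thm:kde} applies directly to Algorithm 1. For Algorithm 2, use the triangle inequality through $\tilde p_0\circledast\mathcal N(0,\sigma_t^2)$, both theorems, and the identity $\dtv(p_0,\tilde p_0)=\frac{n_2}{n_1+n_2}\dtv(p_0,q_0)$. Each of the following then holds with probability at least $1-\delta$:
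\begin{align}
\dtv(p_t,\hat p_t^{(1)})&\le\frac1{\sigma_t\sqrt{2\pi}}\sqrt{\frac{\log(\sqrt2/\delta)}{n_1}},\label{eq:alg1}\\
\dtv(p_t,\hat p_t^{(2)})&\le\frac1{\sigma_t\sqrt{2\pi}}\left(\sqrt{\frac{\log(\sqrt2/\delta)}{n_1+n_2}}+\frac{n_2}{n_1+n_2}\,\dtv(p_0,q_0)\right).\label{eq:alg2}
\end{align}
These imply the two error bounds of~\cite{omni}. Because Theorem~\ref{thm:kde} allows the samples to have different laws, \eqref{eq:alg2} also covers a dataset with exactly $n_1$ points from $p_0$ and $n_2$ points from $q_0$.

\begin{center}
\fbox{\parbox{0.92\linewidth}{\textbf{Takeaway:} The sampling error and the bias are both governed by how much the Gaussian kernel changes across the support. The smoothness of the data plays no role in either bound.}}
\end{center}

\section{Limitations and Future Work}

Like \eqref{eq:original}, our bound is suited to high noise. For $\sigma\le1$ the mean error is $O((\sigma n)^{-1/2})$ by~\cite[Proposition 2]{ggnp}, and our argument does not capture this better rate. The extension to $\R^d$ in Appendix~\ref{app:dim} is not optimized in $d$. Finally, \eqref{eq:alg1} and \eqref{eq:alg2} are both proportional to $1/\sigma_t$, so which one is smaller does not depend on $t$. Locating a time at which to switch algorithms requires finer estimates, for example of how fast the bias decays for a given pair $p_0,q_0$.

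\section{Conclusion}

The estimation theorem of Ambient Diffusion Omni follows from a scalar moment bound and Jensen's inequality, once each point is weighted by the variation of the kernel. This proof covers the whole line, needs no smoothness, and gives explicit constants.

\appendix

\section{Theoretical Results}\label{app:theory}

\subsection{Kernel Estimation}\label{app:kernel}

\begin{proof}[Proof of Theorem~\ref{thm:kde}]
Let $\omega(x)=\int_0^1|\phi_\sigma'(x-s)|\dd s$ as in \eqref{eq:omega}. For $w,w'\in[0,1]$ we have
\begin{equation}\label{eq:twofacts}
|\phi_\sigma(x-w)-\phi_\sigma(x-w')|\le\omega(x),\qquad \int_\R\omega=\int_\R|\phi_\sigma'|=2a,
\end{equation}
the last equality because $\phi_\sigma$ rises from $0$ to $a$ and falls back to $0$. By the first fact,
\[
\Delta(x):=\frac{\hat p_\sigma(x)-p_\sigma(x)}{\omega(x)}
\]
is the centered mean of $n$ independent variables $\phi_\sigma(x-W_i)/\omega(x)$, each confined to an interval of length one. Lemma~\ref{lem:scalar} therefore gives $\E e^{n\Delta(x)^2}\le\sqrt2$ for every $x$. By the second fact, $\nu(\mathrm dx):=\omega(x)\dd x/(2a)$ is a probability measure, and $\dtv(p_\sigma,\hat p_\sigma)/a=\int|\Delta|\dd\nu$. Jensen's inequality for the convex function $u\mapsto e^{nu^2}$, followed by Tonelli's theorem, gives
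\[
\E\exp\left(\frac{n\,\dtv(p_\sigma,\hat p_\sigma)^2}{a^2}\right)\le\int\E e^{n\Delta(x)^2}\,\nu(\mathrm dx)\le\sqrt2.
\]
This is \eqref{eq:moment}. By Markov's inequality, the exponential exceeds $\sqrt2/\delta$ with probability at most $\delta$, which is \eqref{eq:tail}.
\end{proof}

\subsection{Contraction under noise}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
Fix a Borel set $A$ and put $f(w):=\Pr(w+\sigma Z\in A)$, where $Z\sim\mathcal N(0,\mathrm I)$. Differentiating the Gaussian density under the integral gives, for every unit vector $v$,
\[
\partial_vf(w)=\frac1\sigma\,\E\big[\langle v,Z\rangle\mathbf 1\{w+\sigma Z\in A\}\big]\le\frac1\sigma\,\E\max\{\langle v,Z\rangle,0\}=a.
\]
So $f$ is $a$-Lipschitz, and its values on $K$ lie in some interval $[m,m+aD]$. Hence
\[
|P_\sigma(A)-Q_\sigma(A)|=\left|\int f\dd(P-Q)\right|=\left|\int_m^{m+aD}\big(P(f>u)-Q(f>u)\big)\dd u\right|\le aD\,\dtv(P,Q).\qedhere
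\]
\end{proof}

\subsection{Auxiliary Lemma}\label{app:aux}

\begin{lemma}[Hoeffding's bound for a squared mean]\label{lem:scalar}
Let $Y_1,\dots,Y_n$ be independent, each confined to an interval of length one, and let $\Delta=\frac1n\sum_i(Y_i-\E Y_i)$. Then $\E e^{n\Delta^2}\le\sqrt2$.
\end{lemma}

\begin{proof}
The function $\psi_i(u):=\log\E e^{u(Y_i-\E Y_i)}$ has $\psi_i(0)=\psi_i'(0)=0$. Its second derivative is the variance of $Y_i$ under the law reweighted by $e^{uY_i}$, which is at most $1/4$ because $Y_i$ stays within $1/2$ of a constant. So $\psi_i(u)\le u^2/8$, and independence gives $\E e^{u\Delta}\le e^{u^2/(8n)}$ for all $u\in\R$. Let $Z$ be an independent standard normal. Conditioning first on $\Delta$ and then on $Z$,
\[
\E e^{n\Delta^2}=\E e^{\sqrt{2n}\,Z\Delta}\le\E e^{Z^2/4}=\sqrt2.\qedhere
\]
\end{proof}

\section{Additional Results}

Nothing in this appendix is needed for the proofs above.

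\subsection{Higher dimensions}\label{app:dim}

Daras et al.\ remark that their analysis extends beyond one dimension, without stating a bound. In our proof only the weight changes.

\begin{proposition}
Let $W_1,\dots,W_n$ be independent in $[0,1]^d$, with average law $p$. With probability at least $1-\delta$,
\[
\dtv(p_\sigma,\hat p_\sigma)\le d\,a(1+a)^{d-1}\sqrt{\frac{\log(\sqrt2/\delta)}{n}}.
\]
\end{proposition}

\begin{proof}
The function $M(y):=\max_{w\in[0,1]}\phi_\sigma(y-w)$ equals $a$ on $[0,1]$ and is half of a Gaussian density on each side, so $\int_\R M=1+a$. Changing $w$ one coordinate at a time shows that any two values of $\prod_j\phi_\sigma(x_j-w_j)$, for $w\in[0,1]^d$, differ by at most
\[
\omega_d(x):=\sum_{j=1}^d\omega(x_j)\prod_{l\ne j}M(x_l),\qquad\text{and}\qquad\int_{\R^d}\omega_d=2d\,a(1+a)^{d-1}.
\]
Repeat Appendix~\ref{app:kernel} with these two facts in place of \eqref{eq:twofacts}.
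\end{proof}

\subsection{All noise levels at once}

The argument through DKW gives one event that works for every $\sigma$. Averaging gives this too.

\begin{proposition}
In the setting of Theorem~\ref{thm:kde}, with probability at least $1-\delta$, inequality \eqref{eq:tail} holds for all $\sigma>0$ simultaneously.
\end{proposition}

\begin{proof}
Let $G(s):=\hat p((s,1])-p((s,1])$. For $w\in[0,1]$,
\[
\phi_\sigma(x-w)=\phi_\sigma(x)-\int_0^1\phi_\sigma'(x-s)\mathbf 1\{w>s\}\dd s.
\]
Integrating against $\hat p-p$ gives $\hat p_\sigma(x)-p_\sigma(x)=-\int_0^1\phi_\sigma'(x-s)G(s)\dd s$. Hence $\dtv(p_\sigma,\hat p_\sigma)\le a\int_0^1|G|$ for every $\sigma$, which is the Wasserstein bound of~\cite{pw}. Each $G(s)$ is a centered mean of independent indicators, so Lemma~\ref{lem:scalar} and Jensen's inequality give $\E\exp\big(n(\int_0^1|G|)^2\big)\le\sqrt2$. Apply Markov's inequality and note that $G$ does not depend on $\sigma$.
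\end{proof}

\subsection{The support condition is needed}\label{app:support}

A Lipschitz bound alone does not imply \eqref{eq:original}. Take $\sigma=1$, $R=20n$, and the $1$-Lipschitz density $p(x)=R^{-1}\max\{1-|x|/R,0\}$. For any sample, let $A=\bigcup_i[W_i-1,W_i+1]$. Then $\hat p_\sigma(A)\ge\int_{-1}^1\phi_1>0.68$. The density $p_\sigma$ is at most $1/R$, so $p_\sigma(A)\le 2n/R=0.1$. Thus $\dtv(p_\sigma,\hat p_\sigma)>1/2$ always, while for $\lambda=1$ and fixed $\delta$ the right side of \eqref{eq:original} tends to zero as $n\to\infty$.

\end{document}
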